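# Instance-Optimal Online Processing for Influence Maximization under the Linear Threshold Model

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An online algorithm for influence maximization can be paused at any moment, and must then report $k$ seeds with a certified approximation guarantee. The goal, as formulated by Tang et al. (SIGMOD 2018), is to make this guarantee as large as possible at every moment on the network at hand.

We show that, under the linear threshold (LT) model, one algorithm nearly meets this goal on all networks at once. We compare it with rivals that may be designed for one particular network and may use unlimited computation. A rival reads its input by probing the incoming edges of nodes, and the bounds that it reports must be valid with probability 0.9 on every LT network. If any rival certifies $\alpha$ after $t$ probes, our algorithm certifies $\alpha-\varepsilon$ after $\tilde O(kt/\varepsilon^4)$ probes. A variant does so in $t\,(k\varepsilon^{-1}\log n)^{O(k)}$ time, given constant-time sampling of incoming edges. For fixed $k$ and $\varepsilon$ this is a polylogarithmic slowdown, even when $\alpha$ exceeds $1-1/e$. The factor $k$ in the first bound is necessary, and so is the exponent $\Theta(k)$ in the second under the randomized Exponential Time Hypothesis.

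For the independent cascade model with incoming probabilities summing to at most one, the optimal dependence of the number of probes on $t$ is $t^{3/2}$. For unrestricted independent cascades, instance optimality is impossible.

**KEYWORDS:** Influence Maximization; Online Processing; Instance Optimality

## 1 INTRODUCTION

Influence maximization [10] asks for $k$ seed users in a social network that trigger the largest expected cascade. A $(1-1/e-\varepsilon)$-approximation can now be computed in nearly linear time for every $k$ [15, 19]. Such worst-case bounds, however, say little about what is achievable on a given network.

Tang et al. [17] addressed this with *online processing of influence maximization (OPIM)*. Whenever it is paused, their algorithm reports a seed set, a lower bound on its spread, and an upper bound on the optimal spread. The ratio of the two bounds is an instance-specific guarantee, which reaches about 0.9 in their experiments. Their stated objective is to maximize this guarantee at every timestamp.

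This leaves the central question open. When a user sees a guarantee of 0.5, could some other algorithm have certified 0.9 on the same network in the same time? It is not clear that a best algorithm exists at all, since different networks might call for different strategies.

We study this question through *instance optimality* [7], which compares one algorithm, on each input, with the best correct algorithm for that input. Our starting point is simple. An algorithm that has probed $t$ nodes cannot tell whether a random fraction $\theta\approx1/t$ of the nodes has been rewired. The spreads that such a rewiring can produce therefore limit what any algorithm can certify. Under the LT model, these same spreads can be estimated with roughly $k/\theta$ probes, using reverse walks that stop with probability $\theta$ at each step.

Our contributions are as follows. Rivals are defined in Section 2.2, and $\tilde O$ hides logarithmic factors.

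(1) Under the LT model, we match to within $\varepsilon$ the guarantee of every rival that makes $t$ probes, using $\tilde O(kt/\varepsilon^4)$ probes. Under the independent cascade (IC) model with incoming probabilities summing to at most one, $\tilde O(kt^{3/2}/\varepsilon^5)$ probes suffice. These cases cover both experimental settings of [17]. Against rivals that also read outgoing edges and certify only a ratio, we lose a further factor $k/(k+1)$, provided $t\ge k$. (Section 4)

(2) Under the LT model, we obtain the same guarantees in $t\,(k\varepsilon^{-1}\log n)^{O(k)}$ time, given constant-time edge sampling. Taking $t=n$ gives a $(1-\varepsilon)$-approximation in nearly linear time for fixed $k$ and $\varepsilon$. (Section 5)

(3) We prove that the factor $k$ and the exponent $3/2$ are necessary, and that no instance-optimal algorithm exists for unrestricted IC. Under the randomized Exponential Time Hypothesis (ETH), the exponent $O(k)$ cannot be replaced by $o(k)$. (Section 6)

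The results are theoretical. In particular, the constants in Section 5 are far too large for practical use.

## 2 PRELIMINARIES

### 2.1 Influence Maximization

A network $G$ has node set $V=\{1,\dots,n\}$ with $n\ge2$, and $m$ directed edges with probabilities $p(u,v)\in[0,1]$. We use the live-edge description of diffusion [10], in which every node $v$ independently draws a set of *parents*.

- *LT model.* We have $\sum_u p(u,v)\le1$. Node $v$ draws at most one parent, choosing $u$ with probability $p(u,v)$.
- *IC model.* Each in-neighbor $u$ becomes a parent independently with probability $p(u,v)$. The network is *normalized* if $\sum_u p(u,v)\le1$ for all $v$. The weighted cascade setting, where $p(u,v)$ is the inverse of the in-degree of $v$, is normalized.

Edges from parents are *live*. The spread $\sigma(S)$ is the expected number of nodes reachable from $S$ along live edges. It is monotone and submodular. For a budget $1\le k\le n$, let $\mathrm{OPT}=\max_{|S|\le k}\sigma(S)$.

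### 2.2 Problem Definition

Fix one of three classes of networks: LT, normalized IC, or IC. An algorithm knows $n$ and $k$ and reads the network through *probes*. A probe names any node and returns all its incoming edges with their probabilities.

A *report* is a triple $(S,\sigma^l,\sigma^u)$ with $|S|\le k$. Its *guarantee* is $\sigma^l/\sigma^u$, and it is *valid* if $\sigma^l\le\sigma(S)$ and $\sigma^u\ge\mathrm{OPT}$. An algorithm is *$\delta$-sound* if, on every network in the class, all its reports are simultaneously valid with probability at least $1-\delta$.

A *rival* is any 0.1-sound algorithm. It may make just one report, and its computation is free.

**Definition 2.1.** $\alpha^*(G,t)$ is the supremum of all $\alpha$ such that some rival, run on $G$, reports a guarantee of at least $\alpha$ within $t$ probes with probability at least $1/2$.

The rival may depend on $G$ and $t$. For example, it may store $G$ and an optimal seed set, and use its probes only to confirm that the input resembles $G$.

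We also consider *strong rivals*. A strong rival reports only a pair $(S,\alpha)$, which is valid if $\sigma(S)\ge\alpha\cdot\mathrm{OPT}$. It may also spend a probe to learn the out-degree of a node and its $i$-th outgoing edge, with that edge's probability. The corresponding benchmark is $\alpha^{**}(G,t)$.

Our algorithms use a probe only to sample the parents of a node. For running times under the LT model, we assume unit-cost arithmetic and constant-time sampling of a parent. Alias tables provide this, as in [17]. If they are not stored with the network, building them takes $O(n+m)$ time once.

## 3 EXISTING SOLUTIONS REVISITED

A random *reverse reachable (RR) set* $R$ consists of a uniformly random root and all nodes that reach it along live edges. It is generated by sampling parents outward from the root, and it satisfies $\sigma(S)=n\Pr[R\cap S\ne\emptyset]$ [4].

The algorithm of [17] keeps two collections of RR sets. It runs greedy maximum coverage on the first to obtain a seed set and $\sigma^u$, and derives $\sigma^l$ from the second. Two obstacles keep it from being instance optimal.

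First, a complete RR set can cost too much. Suppose that 99% of the nodes form a star and the rest form a path, with all probabilities equal to 1. A constant number of probes certifies that the center is nearly optimal, yet an RR set has expected size $\Omega(n)$.

Second, greedy selection can be stuck near ratio $1-(1-1/k)^k$ on LT networks [14], whereas $\alpha^*(G,n)=1$ for every $G$.

Sections 4 and 5 address these obstacles in turn.

## 4 OUR SOLUTION

### 4.1 Overview

For $\theta\in(0,1)$, the *cut network* $G_\theta$ has one extra node $\star$, which has no parents. Each $v\in V$ is independently *cut* with probability $\theta$, in which case its only parent is $\star$. Otherwise it draws its parents as in $G$. If $G$ is an LT network, so is $G_\theta$.

Let $\sigma_\theta$ denote spread in $G_\theta$, counting only nodes of $V$. With maxima taken over $S\subseteq V$ with $|S|\le k$, define
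$$L_\theta=\max_S\sigma_\theta(S),\qquad U_\theta=\max_S\sigma_\theta(S\cup\{\star\}),\qquad h=\sigma_\theta(\{\star\}).$$

For $X\subseteq V$, let $G_X^-$ be $G$ without the edges entering $X$, and let $\sigma_X^-$ be its spread function. If $X$ is the random set of cut nodes, then
$$\sigma_\theta(S)=\mathbb E\,\sigma^-_X(S)\le\sigma(S)\le\mathbb E\,\sigma(S\cup X)=\sigma_\theta(S\cup\{\star\}).\tag{1}$$
Hence $L_\theta\le\mathrm{OPT}\le U_\theta$. Since $h=\mathbb E\,\sigma(X)$, subadditivity gives $h\le\theta n\cdot\mathrm{OPT}$ and $U_\theta\le L_\theta+h$. Therefore
$$\theta n\le h\le U_\theta,\qquad L_\theta/U_\theta\ge1-\theta n.\tag{2}$$

Our algorithm runs in phases with $\theta=1/2,1/4,\dots$. Each phase reports bounds close to $L_\theta$ and $U_\theta$. We first show that no rival can do much better.

### 4.2 The Best Guarantee of a Rival

**Lemma 4.1.** *Let $0<\varepsilon\le0.1$, $t\ge1$ and $\theta\le\varepsilon^2/(300t)$. In each of the three classes,*
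$$\alpha^*(G,t)\le L_\theta/U_\theta+2\varepsilon.$$
*If $t\ge k$, the same bound holds for $\frac{k}{k+1}\alpha^{**}(G,t)$.*

*Proof.* Write $L=L_\theta$ and $U=U_\theta$. Let $O$ be a nonempty set attaining $U$, and let $Y(X)=\sigma(O\cup X)$.

First let $X$ be the set of cut nodes, so that $\mathbb EY=U$. Each difference $Y(X)-Y(X\setminus\{v\})$ lies in $[0,\mathrm{OPT}]$. By submodularity, these differences sum to at most $Y(X)$. The Efron–Stein inequality thus gives $\mathrm{Var}\,Y\le\mathrm{OPT}\cdot\mathbb EY\le U^2$.

By Cantelli's inequality, $Y\ge(1-\varepsilon)U$ with probability at least $\varepsilon^2/2$. For any fixed $S$ with $|S|\le k$, Markov's inequality gives $\sigma_X^-(S)\le L+\varepsilon U$ with probability at least $\varepsilon/2$.

Now let $X$ be the union of $\lceil10/\varepsilon^2\rceil$ independent sets of cut nodes. Both inequalities are preserved when $X$ grows. Hence each of
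$$\sigma(O\cup X)\ge(1-\varepsilon)U,\qquad\sigma_X^-(S)\le L+\varepsilon U\tag{3}$$
fails with probability at most $e^{-5}<0.01$. Each node belongs to $X$ with probability at most $0.04/t$.

Fix $o\in O$. Obtain $G_X^+$ from $G$ by replacing the incoming edges of each $x\in X\setminus\{o\}$ with a single edge from $o$ of probability 1. In $G_X^+$, the set $O$ has spread $\sigma(O\cup X)$. Both $G_X^+$ and $G_X^-$ belong to the class of $G$.

Consider a rival that reports at least $\alpha$ on $G$ within $t$ probes with probability at least $1/2$. Soundness implies $\alpha\le1$. Run it on $G$, $G_X^+$ and $G_X^-$ with the same random bits, and let $S$ be the seed set in its first such report on $G$. The run on $G$ is independent of $X$. So its first $t$ probes avoid $X$ with probability at least 0.96, and the three runs then agree up to that point.

With probability at least $0.5-0.04-0.02-0.2>0$, the report is made in all three runs, it is valid for both modified networks, and (3) holds. In that case
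$$(1-\varepsilon)\alpha\le L/U+\varepsilon,$$
which proves the first claim.

Next consider a strong rival. If $t\ge n/100$, the claim follows from (2). Otherwise choose a node $y$ uniformly at random. Form $G'$ by setting all probabilities on edges into $X\cup\{y\}$ to zero, and then giving every $x\in X\setminus\{y\}$ an edge from $y$ of probability 1.

A probe distinguishes $G'$ from $G$ only if it names $y$ or reads incoming data of a node in $X\cup\{y\}$. Each probe reads incoming data of at most one node. Thus, except with probability $0.04+(2t+k)/n\le0.07$, the runs on $G$ and $G'$ agree and $y\notin S$.

If $y\notin S$, the spread of $S$ in $G'$ is at most $\sigma_X^-(S)$. The spread of $O\cup\{y\}$ in $G'$ is at least $\sigma(O\cup X)$. By submodularity, a subset of at most $k$ of its nodes retains a fraction $k/(k+1)$ of this spread. The previous argument now gives $(1-\varepsilon)\frac{k}{k+1}\alpha\le L/U+\varepsilon$. □

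### 4.3 Derivations of $\sigma^l$ and $\sigma^u$

We next bound the cost of an RR set of $G_\theta$, whose root is uniform in $V$.

**Lemma 4.2.** *An RR set of $G_\theta$ takes $(h/n)\theta^{-1}$ probes in expectation under the LT model, and at most $\sqrt2\,(h/n)\theta^{-3/2}$ under the normalized IC model.*

*Proof.* Let $K$ be the number of cut nodes in the RR set $R$, and let $\bar h=h/n=\Pr[K\ge1]$. Whether $v\in R$ does not depend on the parents of $v$, so $\mathbb EK=\theta\,\mathbb E|R\cap V|$. Under the LT model $K\le1$, which proves the first claim.

Under the normalized IC model, expand the nodes of $R\cap V$ one at a time. Let $W_i$ be the number of cut nodes found after $i$ steps, plus the number of discovered nodes of $V$ still to be expanded. Then $W_0=1$, and the final value is $K$.

Before every step $W_i\ge1$. A step that finds a cut node leaves $W_i$ unchanged. Any other step adds $D-1$, where $D$ is a sum of independent Bernoulli variables with mean at most 1. Consequently, $W_i$ is a supermartingale, and $W_i^2$ grows by at most 1 per step in conditional expectation.

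Let $\tau$ be the step that finds the first cut node, or the last step if there is none. Then $\theta\,\mathbb E\tau=\bar h$. By (2), $\mathbb EW_\tau^2\le1+\bar h/\theta\le2\bar h/\theta$. Since $W_\tau=0$ when $K=0$, the Cauchy–Schwarz inequality gives
$$\mathbb EK\le\mathbb EW_\tau\le\sqrt{\bar h\cdot\mathbb EW_\tau^2}\le\bar h\sqrt{2/\theta}.\qquad\square$$

**Finding the Scale.** For $0<\Lambda\le n$, a *batch of weight $N$* consists of $\lceil Nn/\Lambda\rceil$ fresh RR sets of $G_\theta$. The *mass* of an event is $n/\Lambda$ times its probability. By the Chernoff bound, a batch estimates a mass of at most $M$ to within $\rho\le M$, except with probability
$$2\exp\big(-N\rho^2/(3M)\big).\tag{4}$$

Let $\sigma_1=\max_{u\in V\cup\{\star\}}\sigma_\theta(\{u\})$. We try $\Lambda=n,n/2,\dots$, each time estimating all singleton spreads to within $\Lambda/12$. We stop when some estimate is at least $\Lambda/3$.

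If the estimates are accurate, continuing implies $\sigma_1\le\Lambda/2$, and stopping implies $\sigma_1\ge\Lambda/4$. The search thus takes $O(\log n)$ steps and ends with
$$h\le\sigma_1\le\Lambda\le4\sigma_1\le4U_\theta.\tag{5}$$
By Lemma 4.2, a batch of weight $N$ then takes $O(N/\theta)$ expected probes under the LT model, and $O(N/\theta^{3/2})$ under the normalized IC model.

**Making a Report.** A *shortlist* is a family $\mathcal F$ of subsets of $V$ of size at most $k$. It is *complete* if
$$\max_{S\in\mathcal F}\sigma_\theta(S)\ge L_\theta-\varepsilon U_\theta\quad\text{and}\quad\max_{S\in\mathcal F}\sigma_\theta(S\cup\{\star\})\ge(1-\varepsilon)U_\theta.$$
In this section $\mathcal F$ contains all such subsets, so it is complete.

**Algorithm 1.** For $i=1,\dots,i_{\max}=\lceil\log_2(n/\varepsilon)\rceil$:

1. Set $\theta=2^{-i}$, find $\Lambda$, and obtain a shortlist $\mathcal F$.
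2. From a fresh batch, compute estimates $\hat\sigma(S)$ and $\hat\sigma(S\cup\{\star\})$ of $\sigma_\theta$ for all $S\in\mathcal F$.
3. Let $S^*$ maximize $\hat\sigma(S)$ over $\mathcal F$. Report $S^*$ with
$$\sigma^u=\frac{\max_{S\in\mathcal F}\hat\sigma(S\cup\{\star\})}{1-2\varepsilon},\qquad\sigma^l=\max\{0,\ \hat\sigma(S^*)-\varepsilon\sigma^u\}.$$

When paused, the algorithm returns its best report so far.

**Putting It Together.**

**Theorem 4.3.** *Let $0<\varepsilon,\delta\le0.1$ and $\ell=k\ln n+\ln\frac1{\varepsilon\delta}$. Algorithm 1, run with tolerance $\varepsilon/8$, is $\delta$-sound. For every LT or normalized IC network $G$ and every $t\ge1$, with probability at least 0.8 it reports a guarantee of at least $\alpha^*(G,t)-\varepsilon$ within*

- *$O(\ell\,\varepsilon^{-4}\,t)$ probes under the LT model;*
- *$O(\ell\,\varepsilon^{-5}\,t^{3/2})$ probes under the normalized IC model.*

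*If $t\ge k$, this guarantee is also at least $\frac k{k+1}\alpha^{**}(G,t)-\varepsilon$.*

*Proof.* We show that tolerance $\varepsilon$ loses at most $8\varepsilon$. Allow each phase to fail with probability $\delta/i_{\max}$. Batches of weight $O(\ell)$ suffice for finding $\Lambda$.

For Step 2, apply (4) with $M=U_\theta/\Lambda\ge1/4$ and $\rho=\varepsilon M$. A batch of weight $O(\ell/\varepsilon^2)$ makes all estimates accurate to within $\varepsilon U_\theta$. Then
$$U_\theta\le\sigma^u\le\frac{1+\varepsilon}{1-2\varepsilon}U_\theta,\qquad\sigma^l\le\sigma_\theta(S^*),\qquad\hat\sigma(S^*)\ge L_\theta-2\varepsilon U_\theta.$$
The report is valid by (1), and its guarantee is at least $L_\theta/U_\theta-6\varepsilon$.

Consider the first phase with $\theta\le\varepsilon^2/(300t)$, or the last phase if there is none. Lemma 4.1 in the former case, and (2) in the latter, gives the claimed guarantees. In both cases $1/\theta=O(t/\varepsilon^2)$.

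The cost bounds grow geometrically, both within the search for $\Lambda$ and across phases. So the expected number of probes made before this phase ends or an estimate fails is within the stated bounds. By Markov's inequality, it exceeds ten times its expectation with probability at most 0.1. □

**Discussions.** The algorithm is given neither $t$ nor a target guarantee. The parameter $\varepsilon$ controls only its distance from the benchmark. Also, if $G$ has inverse in-degree probabilities, then so do $G_X^+$ and $G_X^-$. The comparison with $\alpha^*$ therefore holds even when rivals need to be sound only on such networks.

## 5 FROM PROBES TO RUNNING TIME

Algorithm 1 makes few probes, but it examines all seed sets. For the LT model, we now build a complete shortlist in time nearly linear in the number of probes.

### 5.1 Overview

Fix a phase in which (5) holds, and let $B=k\varepsilon^{-1}\log_2 n$. A quantity is *moderate* if it is at most $B^{O(1)}$.

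**Lemma 5.1.** *Under the LT model, one can compute in $B^{O(k)}/\theta$ time a shortlist of size $B^{O(k)}$ that is complete with probability at least $1/2$.*

The construction has three steps. We first restrict attention to candidate seeds of bounded total spread. We then partition them recursively. In most cells of the partition, the better of two seed sets from the same subcell remains nearly the better one, whatever seeds are chosen outside the cell. Finally, a dynamic program keeps only the winners.

**Notation.** The *free walk* $X_0,X_1,\dots$ starts uniformly in $V$ and repeatedly moves to a freshly sampled parent in $G_\theta$, halting if there is none. Its *collision* is its first repetition of a node. An RR set $R$, which we also call a *walk*, is the free walk stopped just before its collision. The free walk is a Markov chain, but $R$ is not.

Let $\mu=(n/\Lambda)\Pr$. The mass of a random count is its integral under $\mu$. Let $f(S)=\sigma_\theta(S)/\Lambda$ be the mass of walks meeting $S$, and write $f(u)$ for $f(\{u\})$. By (5) and Lemma 4.2,
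$$f(u)\le1\ \text{ for all }u,\qquad\sum_{u\in V}f(u)\le1/\theta.\tag{6}$$
By (5), losing at most $\varepsilon/4$ in $f$ suffices for completeness.

For a sufficiently large constant $c$, set
$$\lambda=\lceil c\ln(n/\varepsilon)\rceil,\quad\gamma=\frac{\varepsilon}{24k},\quad M=\frac{6k^2}{\gamma^3}+3,\quad\xi=\frac{\varepsilon}{16k\lambda},\quad\eta=\frac{\xi}{20k},\quad\pi=\frac1{10k\lambda},$$
$$\beta=\frac{\eta\pi}{4\lambda},\quad\kappa=\frac{\beta\gamma}{20},\quad\Gamma=1+\frac{32\lambda}{\beta^2},\quad C=\frac{(150\lambda M\Gamma)^2}{\kappa},\quad s=\Big\lceil\frac{16\lambda C}{\kappa}\Big\rceil,\quad q=\lambda s.$$
These parameters and their inverses are moderate, and
$$36M\Gamma\sqrt q\le C.\tag{7}$$

Every estimation step uses a fresh batch of moderate weight. By (4), all the masses that we need can be estimated to any inverse-moderate accuracy, with total failure probability at most 0.01. We assume below that these estimates are accurate.

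We call a probability *negligible* if it is at most $(n/\varepsilon)^{O(1)}e^{-\lambda}$, with an exponent independent of $c$. We exclude $O(n\lambda)$ negligible events, whose total probability is at most 0.01 for large $c$.

### 5.2 Selecting Candidates

**Lemma 5.2.** *Let $H\subseteq V$ be nonempty, and let $f(T)\le k$. For some $v\in H$, the walks meeting both $v$ and $T$ have mass at most $(6k^2/f(H))^{1/3}$.*

*Proof.* Add the nodes of $H$ in any order, and let $w_v$ be the marginal gain of $v$. Write $w(Q)=\sum_{v\in Q\cap H}w_v$. Then $w(H)=f(H)$, and $w(Q)\le f(Q)$ by submodularity.

Fix $u,v\in H$. Let $Q$ range over simple paths from $u$ to $v$ in the direction of the walk, and let $p(Q)$ be the probability that $Q$ is live. At most one such path is live. The set of roots whose parent chain reaches $Q$ depends only on the choices of nodes outside $Q$. If $Q$ is live, all these chains reach $v$. Hence
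$$\sum_Qp(Q)f(Q)\le f(v)\le1.$$

A walk that has reached $u$ continues along $Q$ with probability at most $p(Q)$. Let $R[u,v]$ be the part of $R$ from $u$ to $v$, taken to be empty unless $u$ occurs at or before $v$. It follows that $\int w(R[u,v])\,d\mu\le f(u)\le1$. Ordering each triple of nodes along $R$ gives
$$\int w(R)^3\,d\mu\le6\sum_{u,v}w_uw_v\int w(R[u,v])\,d\mu\le6f(H)^2.$$

By Hölder's inequality,
$$\sum_vw_v\,\mu(v\in R,\ R\cap T\ne\emptyset)=\int_{R\cap T\neq\emptyset}w(R)\,d\mu\le k^{2/3}\big(6f(H)^2\big)^{1/3}.$$
Dividing by $w(H)$ proves the lemma. □

Estimate every $f(u)$ to within $\gamma/2$. List the nodes of $V$ with estimate at least $2\gamma$, in decreasing order of estimate. With a fresh batch of the same accuracy, let $H$ be the shortest prefix whose estimated value of $f$ is at least $M-2$. If there is none, let $H$ be the whole list.

Each node adds at most 1 to $f$, so $f(H)\le M$. Also $f(u)\ge\gamma$ on $H$, and so $|H|\le1/(\gamma\theta)$ by (6).

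**Lemma 5.3.** *For every $T_0\subseteq\{\star\}$ and $O\subseteq V$ with $|O|\le k$, some $O'\subseteq H$ with $|O'|\le k$ satisfies $f(O'\cup T_0)\ge f(O\cup T_0)-\varepsilon/8$.*

*Proof.* Process each $o\in O\setminus H$ in turn. If $o$ is not on the list, drop it and lose at most $3\gamma$.

Otherwise $f(H)\ge M-3$, and every $v\in H$ has $f(v)\ge f(o)-\gamma$. Apply Lemma 5.2 with $T$ consisting of $T_0$ and the other current seeds. It gives a node $v$ whose overlap with $T$ is at most $\gamma$, so replacing $o$ by $v$ loses at most $2\gamma$. The total loss is at most $3k\gamma=\varepsilon/8$. □

### 5.3 Building the Hierarchy

The construction proceeds in levels. At each level, a set of *candidates* is partitioned into *open cells* and single-node *leaves*. Initially $H$ is the only open cell and $\star$ is the only leaf.

The *trace* of a walk is its subsequence of current candidates. A *run* of a cell $W$ is a maximal block of consecutive nodes of $W$ in the trace. We maintain the following invariant:

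> The runs of every open cell have mass at most $C$.

This holds initially because $f(H)\le M$. All open cells of a level are split in parallel, sharing the same batches. Discarded nodes cease to be candidates when the level ends. We describe the split of one cell $W$.

**Quiet Cells.** Suppose that the collision is $X_a=X_b$ with $a<b$. We *charge* it to the last candidate among $X_0,\dots,X_a$ and to the last candidate among $X_0,\dots,X_{b-1}$, where these exist.

Estimate the mass of collisions charged to $W$ to within $\kappa/4$. Call $W$ *quiet* if the estimate is at most $3\kappa/4$. The true mass is then at most $\kappa$. Every other cell has mass above $\kappa/2$, so each level has at most $4M/\kappa$ cells that are not quiet.

**Portals.** We choose a set $Z\subseteq W$ of *portals*. The nodes of $W\setminus Z$ are *interior*, and all other candidates are *boundary* nodes.

A *segment* is a maximal block of consecutive interior nodes in the trace of $R$. Its *entry label* is the preceding node of the trace if that node is in $Z$, and $\bot$ otherwise. Its *exit label* is defined likewise from the following node. A visit to an interior node is *exposed* if either label of its segment is $\bot$.

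Start with $D=W$ and $Z=\emptyset$. Repeat the following $\lambda$ times, or until $D$ is empty.

1. Add to $Z$ the outcomes of $s$ independent uniform draws from $D$.
2. Estimate the exposed mass of each interior node to within $\kappa/4$. Keep in $D$ only the interior nodes whose estimate exceeds $3\kappa/4$.

Thus $|Z|\le q$.

**Lemma 5.4.** *Except with negligible probability, (i) each interior node has exposed mass at most $\kappa$, and (ii) the walks having a segment of more than $\lambda|W|/s$ nodes have mass at most $\gamma/(2n)$.*

*Proof.* An exposed node has no portal before it, or no portal after it, in its run. In a fixed run, the expected number of nodes of $D$ that precede all drawn nodes is at most $\sum_{i=1}^{|D|}(1-i/|D|)^s\le|D|/s$. The same bound holds at the other end.

After the draws, the expected total exposed mass of $D$ is therefore at most $2C|D|/s$. Each retained node has exposed mass above $\kappa/2$, so a round multiplies the expected size of $D$ by at most $4C/(s\kappa)\le1/4$. Hence $D$ ends empty, except with probability $n4^{-\lambda}$. Adding portals never increases exposure, which proves (i).

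For (ii), a fixed block of more than $\lambda|W|/s$ nodes of $W$ avoids the first $s$ draws with probability at most $e^{-\lambda}$. A walk has at most $n$ starting positions for such a block. The expected mass in (ii) is thus at most $Mne^{-\lambda}$, and Markov's inequality applies. □

**Classes.** For an interior node $u$, let $b_u$ and $e_u$ be the distributions of the entry and exit labels of its segment, given $u\in R$. These can be estimated from a batch. For the analysis, we need versions with an exact Markov property.

*Extend* each segment along the free walk, ignoring the collision, until the next boundary visit if there is one. At most one segment per walk changes. Let $\bar e_u$ be the distribution of the exit label for a free walk from $u$. Let $\bar b_u$ be the distribution of the entry label over extended segments containing $u$. Then
$$\|e_u-\bar e_u\|_1\le2\kappa/\gamma,\qquad\text{and, if $W$ is quiet,}\quad\|b_u-\bar b_u\|_1\le2\kappa/\gamma.\tag{8}$$
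The first bound holds because extension changes an exit label only when that label is $\bot$. The second holds because, in a quiet cell, extension adds mass at most $\kappa$ to the segments containing $u$. Also $\bar e_u(\bot)\le\kappa/\gamma\le1/8$, so extended segments are almost surely finite.

Define
$$d(u,v)=\|\bar e_u-\bar e_v\|_1+\mathbf 1[W\text{ is quiet}]\cdot\|\bar b_u-\bar b_v\|_1.$$
Let $\hat d$ be the same expression computed from estimates of $e_u$ and $b_u$. Since $8\kappa/\gamma=0.4\beta$, (8) allows us to ensure $|\hat d-d|\le\beta/2$.

We partition the interior by the ball-carving method of Linial and Saks [11]. While interior nodes remain:

1. Pick one of them as a center, and draw $g\ge0$ with $\Pr[g=j]=\pi(1-\pi)^j$.
2. Remove the remaining nodes within $\hat d$-distance $\beta g$ of the center. They form a *class*.
3. Remove and discard the other remaining nodes within distance $\beta(g+1)$.

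Given that a node is removed in a particular step, it is discarded with probability at most $\pi$. Its overall probability of being discarded in this split is therefore at most $\pi$.

Nodes in different classes have $d>\beta/2$. Except with negligible probability, every $g$ is at most $\lambda/\pi$, and each class then has $d$-diameter at most $\eta$.

The children of $W$ are its portals, which become leaves, and its classes, which become open cells. The next lemma is the reason that the invariant survives: a walk that keeps returning to one class soon repeats a portal.

**Lemma 5.5.** *For each class $W'$, the segments meeting $W'$ have mass at most $35M\sqrt q$.*

*Proof.* Condition on the walk up to its first visit to $W'$. Walks with such a visit have mass at most $M$.

Continue along the free walk. Let $Y_1,Y_2,\dots$ be the exit labels of the successive maximal interior blocks that meet $W'$. Given the history up to the first node $u\in W'$ of the $j$-th block, $Y_j$ has distribution $\bar e_u$. If the blocks run out, pad the sequence with independent draws from one fixed such distribution. If $Y_j$ is a portal equal to an earlier label, then $R$ has at most $j$ segments meeting $W'$. It never has more than $n$.

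For $u\in W'$, let $Z_u=\{z\in Z:\bar e_u(z)\ge1/(8q)\}$. Then $\bar e_u(Z_u)\ge3/4$. By the diameter bound, $\bar e_v(Z_u)\ge1/2$ for all $v\in W'$.

Put $r=\lceil\sqrt q\rceil$, which is at least $16\ln n$. By the Azuma–Hoeffding inequality, except with probability $ne^{-r/8}\le1/n$, every $Z_u$ receives at least $r/4$ of the first $r$ labels. In that case, either a portal has already repeated, or each later label repeats one with conditional probability at least $r/(32q)$.

The expected number of segments meeting $W'$ is thus at most $r+32q/r+1\le35\sqrt q$. □

**Lemma 5.6.** *Each class has runs of mass at most $C$ and contains at most $|W|/2$ nodes. The number of classes is moderate.*

*Proof.* We use the following fact. Suppose that a Markov chain is absorbed at one of at most $n+1$ labels. Let $\nu_j$ be its conditional absorption distribution at the $j$-th of an increasing sequence of stopping times. Then $\nu_j$ is a martingale, and its expected entropy drops by $\mathbb E\,\mathrm{KL}(\nu_{j+1}\|\nu_j)$ at step $j$. Pinsker's inequality gives
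$$\mathbb E\sum_j\|\nu_{j+1}-\nu_j\|_1^2\le2\ln(n+1)\le\lambda.\tag{9}$$

Read forward, extended segments follow a Markov chain whose absorption distribution at $u$ is $\bar e_u$. Let $P$ be its transition matrix on interior nodes. Let $\iota(a,v)$ be the mass of segments with entry label $a$ and first node $v$, and let $\omega(v)$ be the mass of visits to $v$ by extended segments. Then
$$\omega(v)=\sum_a\iota(a,v)+\sum_u\omega(u)P(u,v).$$

Read backward, extended segments follow the chain that moves from $v$ to $u$ with probability $\omega(u)P(u,v)/\omega(v)$, and is absorbed at $a$ with probability $\iota(a,v)/\omega(v)$. Indeed, the factors $\omega$ telescope along each path. Its absorption distribution at $u$ is $\bar b_u$, because the expected number of visits to $u$, given at least one, does not depend on the entry label.

Now omit the discarded nodes from each extended segment. Whenever two consecutive nodes lie in different classes, either $\bar e$ or $\bar b$ changes by more than $\beta/4$. By (9), each type of change occurs at most $16\lambda/\beta^2$ times in expectation, starting from any stopping time in the corresponding direction.

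The number of runs of $W'$ within a segment is at most one plus the number of class changes between its first and last visits to $W'$. Apply the forward bound from the first visit and the backward bound from the last. By Lemma 5.5, the extended segments meeting $W'$ have mass at most $35M\sqrt q+M$. So the runs of $W'$ have mass at most $36M\sqrt q\,\Gamma\le C$, by (7). Discarding nodes from other cells can only merge runs.

All segments together have mass at most $C+q$. The same argument bounds the total mass of the runs of all classes by $(C+q)\Gamma$. Each class contributes at least $\gamma$, so there are at most $(C+q)\Gamma/\gamma$ classes.

Finally, Lemmas 5.4(ii) and 5.5 give
$$\gamma|W'|\le\int|R\cap W'|\,d\mu\le C\lambda|W|/s+\gamma/2.$$
Since $|W'|\ge1$, this yields $|W'|\le\kappa|W|/(8\gamma)\le|W|/2$. □

The invariant is therefore maintained, and the construction ends within $\lambda$ levels.

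### 5.4 Computing the Shortlist

The next lemma shows that, within a class of a quiet cell, the effect of a seed set is nearly determined by a single number.

**Lemma 5.7.** *Let $W$ be quiet. Let $S$ and $S'$ be sets of at most $k$ nodes from the same class of $W$, and let $T$ be a set of candidates outside $W$ at that level. Then*
$$f(S\cup T)-f(S'\cup T)\le\max\{0,\ f(S)-f(S')\}+\xi.$$

*Proof.* A *passage* is a part of the free walk between two consecutive boundary visits that are both in $Z$. The *skeleton* is the free walk with the inside of every passage erased.

By the strong Markov property, the passages are independent given the skeleton, and each depends only on its endpoints. Let $\phi_S(z,z')$ be the probability that a passage from $z$ to $z'$ meets $S$.

Let $R'$ be the free walk stopped just before the first repetition in its skeleton. If $R'\ne R$, one of the two colliding visits lies inside a passage, and the collision is charged to $W$. This event has mass at most $\kappa$.

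Let $\mathcal P$ be the list of endpoint pairs of the passages completed within $R'$. The skeleton determines both $\mathcal P$ and whether $R'$ meets $T$. Every unexposed visit to $S$ lies in a completed passage. By Lemma 5.4(i), $f(S\cup T)$ therefore differs by at most $(k+1)\kappa$ from
$$\int\Big(1-\mathbf 1[R'\cap T=\emptyset]\prod_{(z,z')\in\mathcal P}\big(1-\phi_S(z,z')\big)\Big)\,d\mu.\tag{10}$$

We next approximate $\phi_S$. For $z,z'\in Z$, with probabilities taken over a free walk from $z$, define
$$J(z,z')=f(z)\Pr[\text{the next boundary visit is }z'],$$
$$g_S(z)=f(z)\Pr[S\text{ is met before any further boundary visit}].$$
Fix a node $u_0$ of the class, and let $b$ and $e$ be the restrictions of $\bar b_{u_0}$ and $\bar e_{u_0}$ to $Z$.

For $u$ in the class, $g_{\{u\}}(z)-f(u)b_u(z)$ is the mass of free walks that reach $z$ before the collision, and then reach $u$ only after the collision and before any further boundary visit. These events are disjoint for different $z$, and their collisions are charged to $W$. With (8) and the diameter bound, this gives
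$$\|g_{\{u\}}-f(u)b\|_1\le\kappa+2\kappa/\gamma+\eta\le2\eta.$$

Let $c_u$ be the probability that, starting from $u$, the last node of $S$ visited before the boundary is $u$. Decomposing by this last node gives $g_S=\sum_{u\in S}c_ug_{\{u\}}$. Setting $a_S=\sum_{u\in S}c_uf(u)$, we obtain
$$\|g_S-a_Sb\|_1\le2k\eta,\qquad\|g_S\|_1\le2k.$$

After the first visit to $S$, the distribution of the exit label is within $\eta$ of $\bar e_{u_0}$. Therefore
$$\sum_{z,z'}\big|J(z,z')\phi_S(z,z')-a_S\,b(z)e(z')\big|\le4k\eta.\tag{11}$$

For $a\ge0$, let $\Psi_T(a)$ be expression (10) with $\phi_S(z,z')$ replaced by $\min\{1,\ a\,b(z)e(z')/J(z,z')\}$. Pairs with $J=0$ almost surely do not occur.

The event that $R'=R$ and $(z,z')\in\mathcal P$ has mass at most $J(z,z')$. So (11) shows that $\Psi_T(a_S)$ is within $4k\eta+\kappa$ of (10). Altogether,
$$|f(S\cup T)-\Psi_T(a_S)|\le4k\eta+(k+2)\kappa\le\xi/4.$$
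The same bound holds with $S'$ in place of $S$, and with $\emptyset$ in place of $T$.

By its definition, $\Psi_T$ is nondecreasing, and its increments are at most those of $\Psi_\emptyset$. If $a_S\le a_{S'}$, the difference in the lemma is at most $\xi/2$. Otherwise it is at most
$$\Psi_\emptyset(a_S)-\Psi_\emptyset(a_{S'})+\xi/2\le f(S)-f(S')+\xi.\qquad\square$$

**The Dynamic Program.** Take the hierarchy rooted at $H$ and remove the cells that are not quiet. Attach each remaining cell or leaf to its nearest quiet ancestor, or make it a root if it has none. This gives a forest of height at most $\lambda$.

Only moderately many cells are removed. So the number of roots, and the number of children of each cell, are at most some moderate $\Delta$. Each child of a cell $W$ is either a portal of $W$ or lies within one class of $W$.

Let $\hat f$ estimate $f$ to within $\xi/2$ on all sets of at most $k$ nodes. For a leaf $u$, let $\mathcal F(u,1)=\{\{u\}\}$, and let $\mathcal F(u,j)$ be empty for $j>1$. For a cell $W$ and $1\le j\le k$, the family $\mathcal F(W,j)$ contains:

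- for each child $W'$ with $\mathcal F(W',j)$ nonempty, one member of that family maximizing $\hat f$;
- every union of members of $\mathcal F(W_1,j_1),\dots,\mathcal F(W_r,j_r)$, one from each, where $r\ge2$, the $W_i$ are distinct children, and the $j_i$ are positive and sum to $j$.

The shortlist $\mathcal F$ consists of all unions of total size at most $k$ that take at most one set from the families of each root.

**Lemma 5.8.** *Let $W$ have height $\tau$ in the forest. Let $O$ be a set of $j$ leaves below $W$, with $1\le j\le k$. Let $T$ be any set of leaves not below $W$, possibly including $\star$. Then some $S\in\mathcal F(W,j)$ satisfies*
$$f(S\cup T)\ge f(O\cup T)-2j\tau\xi.$$

*Proof.* We use induction on $\tau$. Leaves are immediate.

If $O$ meets several children, replace its parts one at a time. For each part, apply the induction hypothesis with the other current parts added to $T$. The resulting union belongs to $\mathcal F(W,j)$, and the losses sum to at most $2j(\tau-1)\xi$.

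Suppose instead that $O$ lies below one child $W'$. If $W'$ is a leaf, then $O\in\mathcal F(W,j)$. Otherwise, apply the induction hypothesis with $T=\emptyset$. The member $S$ selected from $\mathcal F(W',j)$ then has $f(S)\ge f(O)-2j(\tau-1)\xi-\xi$. Lemma 5.7 transfers this inequality to the given $T$ at a further loss of $\xi$. □

*Proof of Lemma 5.1.* Apply Lemma 5.3 to sets attaining $L_\theta$ and $U_\theta$. The two resulting sets contain at most $2k$ nodes. The probability that any of these nodes is discarded is at most $2k\lambda\pi=0.2$.

If none is discarded, apply Lemma 5.8 to one root at a time. This loses at most $2k\lambda\xi=\varepsilon/8$. The total loss is at most $\varepsilon/4$, so $\mathcal F$ is complete.

A member of $\mathcal F(W,j)$ is specified by the ordered tree of unions that produced it. This tree has at most $2j-1$ vertices, each labeled by a size and at most two child indices. Hence $|\mathcal F(W,j)|\le(4k\Delta^2)^{2j}$, and $|\mathcal F|\le B^{O(k)}$.

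We draw moderately many batches, each of expected total length $B^{O(1)}/\theta$. Scanning them and carving the classes adds a moderate factor. There are at most $\lambda|H|\le\lambda/(\gamma\theta)$ cells. Each node occurs in moderately many walks of a batch, so inverted lists evaluate $\hat f$ in moderate time. The dynamic program thus takes $B^{O(k)}/\theta$ time.

We abort and return $\{\emptyset\}$ if a sufficiently large budget of $B^{O(k)}/\theta$ is exceeded. By Markov's inequality, this adds at most 0.1 to the failure probability. The total failure probability is below $1/2$. □

**Time Complexity.** In each phase of Algorithm 1, take the union of $O(\log(i_{\max}/\delta))$ independent shortlists. It is complete except with probability $\delta/(3i_{\max})$. Evaluate each of its members by scanning the final batch. The proof of Theorem 4.3 then gives our main result.

**Theorem 5.9.** *Let $0<\varepsilon,\delta\le0.1$, and assume constant-time parent sampling. There is a $\delta$-sound online algorithm for the LT model with the following property. For every LT network $G$ and every $t\ge1$, with probability at least 0.8 it reports a guarantee of at least $\alpha^*(G,t)-\varepsilon$ within time*
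$$t\cdot\big(k\,\varepsilon^{-1}\log(n/\delta)\big)^{O(k)}.$$
*If $t\ge k$, this guarantee is also at least $\frac{k}{k+1}\alpha^{**}(G,t)-\varepsilon$.*

Since $\alpha^*(G,n)=1$, the guarantee reaches $1-\varepsilon$ in $O(m)+n\,(k\varepsilon^{-1}\log(n/\delta))^{O(k)}$ time, including the construction of alias tables.

## 6 LOWER BOUNDS

Say that an algorithm *misses $\alpha$ within $T$ probes* on $G$ if, with probability above $1/2$, it has not reported a guarantee of at least $\alpha$ by then. Both theorems below are proved in Appendix A.

**Theorem 6.1.** *For every 0.1-sound algorithm for the indicated class, the following hold.*

*(a) LT: for all $k$ and $t$, there is a network with $\alpha^*(G,O(t))\ge0.9$ on which the algorithm misses $1/2$ within $kt/25$ probes.*

*(b) Normalized IC, $k=1$: for arbitrarily large $t$, there is a weighted cascade network with $\alpha^*(G,O(t))\ge0.03$ on which the algorithm misses $0.01$ within $t^{3/2}/10$ probes.*

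*(c) IC, $k=1$: for arbitrarily large $n$, there is a network with $\alpha^*(G,O(1))\ge0.8$ on which the algorithm misses $0.01$ within $\Omega(\sqrt n)$ probes.*

**Theorem 6.2.** *Under the randomized ETH, the running time in Theorem 5.9 cannot be replaced by $t\cdot g(k)\,(\varepsilon^{-1}\log n)^{o(k)}$ for any computable function $g$, even for $\delta=0.1$.*

## 7 RELATED WORK

Kempe et al. [10] formulated influence maximization. Borgs et al. [4] introduced RR sets and gave an interruptible algorithm with worst-case guarantees. Tang et al. [17] developed instance-specific reports. We follow their report format and their use of separate samples for selection and evaluation. Sharper instance-specific upper bounds for submodular maximization appear in [3, 5]. To our knowledge, none of these works compares an algorithm with all sound algorithms on every network.

Stopping reverse searches early is an established idea. Guo et al. [8] stop at selected seeds, Zhang [19] stops at randomly chosen seeds, and Seddighin [15] uses truncated traversals. The last two obtain nearly linear worst-case time for ratio $1-1/e-\varepsilon$ and all $k$. Their dependence on $k$ is much better than that of Theorem 5.9. Our cut nodes are not seeds. They represent what a rival has not checked, and they yield both the algorithm and its matching lower bound.

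Instance optimality is due to Fagin et al. [7]. It has since been studied for graph problems such as shortest paths [9] and PageRank estimation [18].

Parameterized approximation schemes for coverage are known under bounded frequency [13, 16] and bounded VC dimension [2]. Neither condition holds for LT networks in general. Lemma 5.3 adapts the exchange idea of [13, 16], and the term "portal" comes from geometric approximation schemes [1]. For general coverage, and hence for unrestricted IC, Gap-ETH rules out improving on $1-1/e$ by a constant in $g(k)n^{o(k)}$ time [12].

## 8 CONCLUSION

Under the LT model, the best guarantee available after a given number of probes is governed by two spreads in a randomly cut network. One online algorithm tracks this guarantee to within $\varepsilon$ on every network, with polylogarithmic overhead in both probes and time for fixed $k$ and $\varepsilon$. The optimal exponent of $t$ in the number of probes rises from 1 to $3/2$ for normalized IC, and no finite exponent suffices for unrestricted IC. It remains open whether the factor $k/(k+1)$ against strong rivals can be removed.

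## A PROOFS

**Spot Checks.** The rivals below store $G$ and run on an unknown input $G'$. Call a node *changed* if its incoming data differ between $G$ and $G'$. The rival samples node sets $Q$ from its stored copy, probes them, and reports only if it finds no change. If $Q$ contains a changed node with probability above $x$, then $\lceil3/x\rceil$ samples detect a change with probability at least 0.95.

For a *lower check* of a seed set $S$, sample a root and live edges of $G$, conditioned on $S$ reaching the root. Let $Q$ be a live path from $S$ to the root, and take $x=0.1$. Couple the parents of unchanged nodes in the two networks. If $Q$ contains a changed node with probability at most 0.1, the spread of $S$ in $G'$ is at least 0.9 times its spread in $G$. Reporting this lower bound after 30 clean samples thus errs with probability at most 0.05.

In each part below we bound the algorithm's success probability on a random network. Some fixed network then satisfies the same bound.

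*Proof of Theorem 6.1(a).* Take $k$ hubs. From each hub, attach $d$ disjoint outgoing paths of $t$ nodes, with all probabilities equal to 1. A lower check of the hubs, together with $\sigma^u=n$, certifies 0.9 in $O(t)$ probes.

Label the nodes at random and let $d\to\infty$. A valid guarantee of $1/2$ requires at least $k/2$ hubs among the seeds. Up to an event of probability $o(1)$, every previously unseen label that the algorithm names lies at a uniformly random position on a new path.

While fewer than $t/2$ nodes of a path have been probed, the next probe on it reveals a hub with probability at most $2/t$. Among $T$ probes, at most $2T/t$ paths receive $t/2$ probes or more. So the expected number of hubs found is at most $4T/t+o(1)$.

For $T=kt/25$, the algorithm finds $k/2$ hubs with probability at most $0.32+o(1)$. Adding its error probability of 0.1 leaves less than $1/2$. □

*Proof of Theorem 6.1(b).* Let $s$ be large, and put $t=s^2$, $w=s^3$ and $N=s^{10}$. The network is built as follows.

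- Layer 0 has $N$ nodes, and layers $1,\dots,s$ have $w$ nodes each.
- Each node of layer $i<s$ has all nodes of layer $i+1$ as in-neighbors, with probability $1/w$.
- Each node of layer $s$ is the last node of a private path of $t$ nodes, whose edges have probability 1.
- A hub has edges of probability 1 to the first nodes of $w/s$ randomly chosen paths.

There are $O(s^5)$ nodes outside layer 0. Counting live paths shows that every node other than the hub has spread at most $N/w+O(s^5)$.

To bound the hub's spread, fix a root in layer 0. Let $Y_i(v)$ count the live paths from a node $v$ of layer $i$ to the root. Put $a_i=\mathbb E(\sum_vY_i(v))^2$ and $b_i=\mathbb E\sum_vY_i(v)^2$. Independence of the edges gives
$$a_0=b_0=1,\qquad a_{i+1}\le a_i+b_i,\qquad b_{i+1}\le b_i+a_i/w.$$
By induction, $a_i\le1+2i$ and $b_i\le1+i^2/w\le2$.

The number of live paths from the hub to the root has mean $1/s$. Its second moment is at most $a_{s-1}/s^2+b_{s-1}/s\le4/s$. Hence the hub has spread at least $N/(4s)$, and its lower check takes $O(t)$ probes.

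For the upper bound, let $Q$ be the part in layers $0,\dots,s-1$ of an RR set rooted uniformly in layer 0. Then $\mathbb E|Q|\le s$, and each node lies in $Q$ with probability at most $1/w$. The RR set is dominated by a branching process with $\mathrm{Bin}(w,1/w)$ offspring. The survival probabilities of this process satisfy $x_{i+1}\le x_i-x_i^2/4$, so layer $s$ is reached with probability at most $4/s$.

Spot-check $Q$ with $x=1/s$. With probability at least $1/2$, this takes at most $6t$ probes. Suppose that $Q$ contains a changed node with probability at most $1/s$. Then the corresponding RR set of $G'$ equals $Q$ except with probability $5/s$. The optimum of $G'$ is therefore at most
$$N(5/s+1/w)+O(s^5)\le6N/s.$$
The rival thus certifies $0.9/24>0.03$.

Now label the nodes at random. A valid guarantee of 0.01 must name the hub. Within $s^3/10$ probes, with probability $1-o(1)$, every unseen label that the algorithm names lies in layer 0. It can then find the hub only by traversing an entire path. It traverses at most $s/10$ paths, so it finds the hub with probability at most $0.1+o(1)$. Adding its error probability leaves less than $1/2$. □

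*Proof of Theorem 6.1(c).* Take $s$ collector nodes, each with $100s$ private out-neighbors and $s$ private in-neighbors. Add $s$ further nodes, and choose one of them at random as the hub. For each collector, give the hub an edge to one randomly chosen in-neighbor. All probabilities equal 1, and $n=\Theta(s^2)$.

For large $s$, the hub reaches at least $0.98n$ nodes by paths of length at most 3. Its lower check, with $\sigma^u=n$, certifies 0.8 in $O(1)$ probes. Every other node has spread $O(s)$, so a valid guarantee of 0.01 must name the hub.

The hub is revealed only by probing one of its out-neighbors. Until this happens, each of the first $s/10$ probes succeeds with conditional probability at most $2/s$. Otherwise the algorithm guesses the hub with probability $1/s$. Including its error probability, it reports 0.01 with probability at most $0.3+o(1)$. □

*Proof of Theorem 6.2.* Under the randomized ETH, no $g(k)N^{o(k)}$-time randomized algorithm decides whether an $N$-vertex graph has an independent set of size $k$ [6].

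Given such a graph, direct each edge both ways. Add private out-neighbors until every original vertex has out-degree $N$. Let $n=O(N^2)$ be the total number of nodes, and give every edge probability $x=n^{-4}$. The result is an LT network.

Paths of two or more edges have total probability at most $2x^2n^3=2x/n$. So if $e(S)$ edges leave $S$, then
$$0\le\sigma(S)-|S|-x\,e(S)\le2x/n.$$
An independent set of $k$ original vertices has $e(S)=kN$. Every other set of at most $k$ nodes has $e(S)\le kN-1$.

For large $n$, a $(1-n^{-7})$-approximate solution is therefore an independent set of size $k$ whenever one exists. Applying the supposed algorithm with $t=n$ and $\varepsilon=n^{-7}$ would find it with probability at least 0.7 in $g(k)N^{o(k)}$ time, a contradiction. □
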